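\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\gp}{\mathcal{P}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\fail}{\mathit{fail}}
\newcommand{\okay}{\mathit{okay}}
\newcommand{\cond}{\mathit{cond}}
\newcommand{\cont}{\mathit{content}}
\newcommand{\skel}{\mathit{skel}}

\title{A Short Proof of a Corrected Translation Theorem\\ for Social Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What one member of a community decides often depends on what the others decide.
Buccafurri and Caminiti model this by collections of social logic programs. Their
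main theorem identifies the social models of a collection with the stable models of
a logic program with aggregates. We show that the theorem is false under the printed
definitions, and we prove two corrected forms of it by one short argument. Both hold
for all ground collections, with negation and arbitrary nesting. The first keeps the
translation and amends the semantics. The second keeps the semantics and amends the
translation, whose size becomes exponential in the number of agents. Unless
$\mathrm{NP}=\mathrm{coNP}$, the printed semantics has no polynomial-time
translation into ground non-disjunctive programs with counting aggregates.

\medskip\noindent
\emph{Keywords:} logic programming, stable models, aggregates, tight programs
\end{abstract}

\section{Introduction}

People often make a choice conditional on who else makes it, or on how many do.
Social Logic Programming (SOLP), due to Buccafurri and Caminiti~\cite{BC}, represents
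each agent by a logic program whose rules may test the conclusions of other agents.
The main result of~\cite{BC}, its Theorem~2, states that a certain translation into
logic programs with aggregates is sound and complete. Our aim is a simpler proof. A
small example shows that the statement has to be corrected first.

\begin{example}\label{ex:picnic}
Three agents plan a picnic. Agent~2 goes and has a car, Agent~3 goes and brings food,
and Agent~1 goes provided that a condition $s$ holds:
\[
\gp_1=\{go\leftarrow s\},\qquad
\gp_2=\{go\leftarrow,\ car\leftarrow\},\qquad
\gp_3=\{go\leftarrow,\ \mathit{food}\leftarrow\}.
\]
Each of the following choices of $s$ separates the semantics from the translation,
for a different reason.
\begin{enumerate}
\item $s_1=[\gp_2]\{\mathit{food}\}$: Agent~2 brings food. This is false, and the
translation leaves Agent~1 at home. A social model, however, must remain a fixpoint
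when $s$ is erased, which forces Agent~1 to go. So there is no social model.
\item $s_2=[1,1]\{go\}$: one other agent goes. The semantics looks for a suitable
group of size one, and finds it. The translation counts two agents and rejects the
condition.
\item $s_3=[1,2]\{car,[1,2]\{\mathit{food}\}\}$: someone among the car owners brings
food. This is false. The translation accepts it, because it tests the inner condition
in the whole community.
\end{enumerate}
\end{example}

Thus the theorem cannot be proved as printed, and either the semantics or the
translation must change. We carry out both corrections for all ground collections.
Each retains the full form of the original conclusion, including the explicit
description of the auxiliary atoms in every stable model.
\begin{itemize}
\item The original translation computes exactly the fixpoints of the social
consequence operator, when conditions are evaluated by counting in the whole
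community (Theorem~\ref{th:count}).
\item An amended translation, exponential in the number of agents, computes exactly
the social models as originally defined (Theorem~\ref{th:subset}).
\end{itemize}

The argument in~\cite{BC} uses five lemmas, two propositions and a long case analysis
for each of the two inclusions. Ours rests on one observation: the translated program
has no positive recursion. By the idea behind Fages' theorem~\cite{Fages}, which we
reprove in a few lines, its stable models are the solutions of a single fixpoint
equation. Reading that equation on four kinds of atoms gives soundness and
completeness together (Theorem~\ref{th:main}). No result of~\cite{BC} is used.

Sections~\ref{sec:syntax} and~\ref{sec:semantics} set out the language and its
semantics. Section~\ref{sec:translation} contains the main proof, applies it to the
original translation and verifies Example~\ref{ex:picnic}. Section~\ref{sec:social}
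treats the printed semantics, and Section~\ref{sec:complexity} the cost of translating
it. Related work and conclusions come last.

\section{Syntax of SOLP Programs}\label{sec:syntax}

We recall the language from~\cite{BC}. As in that paper, the technical development
concerns ground programs. The agents are indexed by $N=\{1,\dots,n\}$, and a
\emph{literal} is an atom $a$ or its negation $\naf a$.

\begin{definition}
A \emph{social condition} (SC) $s$ consists of a selector $\cond(s)$, a non-empty set
$\cont(s)$ of literals, and a finite set $\skel(s)$ of previously formed SCs. It is
\emph{simple} if $\skel(s)=\emptyset$. A \emph{member} SC has a selector $[\gp_k]$
with $k\in N$, and is simple. A \emph{cardinal} SC has a selector $[l,h]$ with
$0\le l\le h\le n-1$.
\end{definition}

In~\cite{BC} an inner upper bound may not exceed the enclosing one. Our examples
respect this requirement, but the proofs do not need it.

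\begin{definition}
A \emph{social rule} has the form $a\leftarrow L,S$ or $\okay(a)\leftarrow L,S$, where
$a$ is an atom, $L$ is a finite set of literals, and $S$ is a finite set of possibly
negated SCs. The second form, for which $\okay$ is reserved, is a \emph{tolerance
rule}. A \emph{collection} is a family $\gp_1,\dots,\gp_n$ of sets of social rules.
\end{definition}

A collection is fixed from now on. We write $a_j$ for the copy of $a$ \emph{labelled}
by agent $j$, and $L_j$ for the conjunction of the literals of $L$ so labelled. The
program $\hat\gp_j$ results from $\gp_j$ by rewriting each rule
$\okay(a)\leftarrow L,S$ as $a\leftarrow a,L,S$. Finally,
\[
V=\{a_j \mid j\in N \text{ and $a$ occurs in $\hat\gp_j$ outside the SCs}\}.
\]

\section{Semantics of SOLP Programs}\label{sec:semantics}

A state of the community is a set $F\subseteq V$; an atom is true in $F$ exactly when
it belongs to $F$. A \emph{reading} specifies, for each $F$ and $j$, which SCs are
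true for $j$ w.r.t.\ $F$. The formula $\naf s$ is true when $s$ is not. We need two
readings, the first of which is Definition~8 of~\cite{BC}.

\begin{definition}[Subset reading $\exists$]\label{def:subset}
For $D\subseteq N$, an SC $s$ is \emph{true for $j$ in $D$} w.r.t.\ $F$ if either
\begin{enumerate}
\item $\cond(s)=[\gp_k]$, $k\in D$, and $\cont(s)_k$ is true in $F$; or
\item $\cond(s)=[l,h]$, and there is $E\subseteq D\setminus\{j\}$ with
$l\le|E|\le h$ such that $\cont(s)_i$ is true in $F$ for all $i\in E$, and every
$t\in\skel(s)$ is true for $j$ in $E$.
\end{enumerate}
It is \emph{$\exists$-true} for $j$ if it is true for $j$ in $N$.\footnote{The last
clause in~\cite{BC} asks for truth in some subset of $E$. This is equivalent, since
both cases persist when $D$ grows. We omit the opening stipulations there that $j\in D$
and that $s$ is outermost, which the recursive call itself does not meet.}
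\end{definition}

The second reading is the one that the original translation turns out to implement.

\begin{definition}[Counting reading $\#$]\label{def:count}
An SC $s$ is \emph{$\#$-true} for $j$ w.r.t.\ $F$ if either
\begin{enumerate}
\item $\cond(s)=[\gp_k]$ and $\cont(s)_k$ is true in $F$; or
\item $\cond(s)=[l,h]$ and the following set has between $l$ and $h$ elements:
\[
\{i\in N\setminus\{j\}\mid \cont(s)_i \text{ is true in $F$ and every
$t\in\skel(s)$ is $\#$-true for $j$}\}.
\]
\end{enumerate}
\end{definition}

\begin{definition}\label{def:models}
The \emph{autonomous} consequence operator, and the \emph{social} consequence operator
of a reading $\tau$, are given by
\begin{align*}
AT(F)&=\{a_j\mid (a\leftarrow L,S)\in\hat\gp_j,\ L_j\text{ is true in }F\},\\
ST^\tau(F)&=\{a_j\mid (a\leftarrow L,S)\in\hat\gp_j,\ L_j\text{ is true in }F,\
\text{all of $S$ is $\tau$-true for $j$ w.r.t.\ $F$}\}.
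\end{align*}
A set $F\subseteq V$ is a \emph{social model} if $F=AT(F)$ and $F=ST^\exists(F)$. It
is a \emph{counting model} if $F=ST^\#(F)$.
\end{definition}

These social models are those of Definitions~9 and~10 of~\cite{BC}. In the operators
defined there, a tolerance rule yields $a$ when both $a$ and the body are true, just
as its rewritten form does here. The equation $F=AT(F)$ is the requirement that each
agent's part of $F$ be an \emph{autonomous fixpoint}. Counting models thus differ from
social models in two respects: they use the other reading, and they drop this
requirement.

\section{Translation to Logic Programs with Aggregates}\label{sec:translation}

We first recall the target language and the translation. We then prove a lemma on
acyclic programs, derive the correspondence from it, and close with the picnic example.

A rule of a target program $R$ has one atom as its head, and literals and
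$\mathtt{\#count}$ aggregates in its body. For a set $X$ of atoms, $T_R(X)$ is the set
of heads of rules whose bodies are true in $X$. We call $X$ a \emph{fixpoint} of $R$
if $X=T_R(X)$. The \emph{reduct} $R^X$ discards each rule with a negative literal or
aggregate that is false in $X$, and erases the negative literals and aggregates from
the other rules. The set $X$ is a \emph{stable model}, written $X\in SM(R)$, if it is
the least model of $R^X$; see~\cite{GL} and~\cite[Section~2.3]{DLV}. In a union
$R\cup F$, the atoms of $F$ stand for facts.

The translation has two parts. They communicate through fresh \emph{condition atoms},
which include an atom $\rho(s)_j$ for every SC $s$ occurring at any depth in $\gp_j$.

\begin{definition}[{\cite{BC}}]
The program $P'_u$ uses further fresh atoms $a'_j$, $a^+_j$ and $\fail_j$, and
consists of the rules
\begin{align}
&a_j\leftarrow\naf a'_j \qquad\quad a'_j\leftarrow\naf a_j
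 &&\text{for } a_j\in V,\label{r:guess}\\
&a^+_j\leftarrow L_j,\ \rho(S)_j
 &&\text{for } (a\leftarrow L,S)\in\hat\gp_j,\label{r:support}\\
&\begin{aligned}
&\fail_j\leftarrow\naf\fail_j,\ a^+_j,\ \naf a_j\\
&\fail_j\leftarrow\naf\fail_j,\ a_j,\ \naf a^+_j
\end{aligned}
 &&\text{for } a_j\in V.\label{r:fail}
\end{align}
Here $\rho(S)_j$ replaces $s$ by $\rho(s)_j$ and $\naf s$ by
$\naf\rho(s)_j$.\footnote{Our $a^+$ is written $sa$ in~\cite{BC}. The display there
corresponding to~\eqref{r:support} leaves negated SCs implicit, and has $\gp$ where the
accompanying text and worked example use $\hat\gp$. Neither point affects
Example~\ref{ex:picnic}.}
\end{definition}

\begin{definition}[{\cite{BC}}]\label{def:C}
The program $C$ uses additional condition atoms $g(s)(i)_j$. For each $j$ and each SC
$s$ occurring at any depth in $\gp_j$, it has the following rules. If
$\cond(s)=[\gp_k]$, they are
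\[
g(s)(k)_j\leftarrow\cont(s)_k,\qquad \rho(s)_j\leftarrow g(s)(k)_j.
\]
If $\cond(s)=[l,h]$, they are
\begin{align*}
g(s)(i)_j&\leftarrow\cont(s)_i,\ \textstyle\bigwedge_{t\in\skel(s)}\rho(t)_j
 \qquad\text{for } i\in N\setminus\{j\},\\
\rho(s)_j&\leftarrow l\le\mathtt{\#count}\{I: g(s)(I)_j,\ I\ne j\}\le h.
\end{align*}
\end{definition}

For $F\subseteq V$ and a program $K$, put
\begin{align*}
G(F)&=\{a'_j\mid a_j\in V\setminus F\}\cup\{a^+_j\mid a_j\in F\},\\
H_K(F)&=\{x\mid \text{$x$ is the head of a rule of $K$ and lies in some stable model
of $K\cup F$}\}.
\end{align*}
The sets $G(F)$ and $H_C(F)$ are the sets $\bar G$ and $\bar H$ in Theorem~2
of~\cite{BC}. That theorem asserts
\begin{equation}\tag{$*$}\label{eq:claim}
SM(P'_u\cup C)=\{F\cup G(F)\cup H_C(F)\mid F\text{ is a social model}\}.
\end{equation}

Call a program \emph{acyclic} if some well-founded order on atoms places the head of
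each rule above every atom in its body, including atoms under negation or inside an
aggregate. The next lemma is classical for programs without
aggregates~\cite{AB,Fages}.

\begin{lemma}\label{lem:acyclic}
\textup{(a)} An acyclic program has exactly one fixpoint.
\textup{(b)} If all reducts of $R$ are acyclic, then the stable models of $R$ are
exactly its fixpoints.
\end{lemma}

\begin{proof}
(a) The equation $X=T_R(X)$ prescribes the truth value of each atom in terms of lower
atoms, so it defines $X$ by well-founded recursion.

(b) The least model of the positive program $R^X$ is a fixpoint of $R^X$~\cite{vEK},
and by~(a) the only one. So $X$ is stable iff $X=T_{R^X}(X)$. By the definition of
the reduct, $T_{R^X}(X)=T_R(X)$.
\end{proof}

The main argument needs only the following properties of the second part of the
translation.

\begin{definition}
An \emph{evaluator} is an acyclic program $K$ whose heads are condition atoms and whose
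bodies mention only labelled atoms $a_i$ and condition atoms. It \emph{evaluates} a
reading $\tau$ if, for all $F\subseteq V$, all $j$ and all SCs $s$ in $\gp_j$,
\[
\rho(s)_j\in H_K(F)\iff s\text{ is $\tau$-true for $j$ w.r.t.\ $F$}.
\]
\end{definition}

If $K$ is an evaluator, then $K\cup F$ and its reducts are acyclic. By
Lemma~\ref{lem:acyclic} it has a single fixpoint, which is also its single stable
model. Hence
\begin{equation}\label{eq:H}
F\cup H_K(F)\text{ is the unique fixpoint of }K\cup F.
\end{equation}

\begin{theorem}\label{th:main}
For every ground collection and every evaluator $K$ of a reading $\tau$,
\[
SM(P'_u\cup K)=\{F\cup G(F)\cup H_K(F)\mid F\subseteq V,\ F=ST^\tau(F)\}.
\]
\end{theorem}

\begin{proof}
Let $R=P'_u\cup K$. Put the atoms $a_j,a'_j$ lowest, then the condition atoms in the
order given by $K$, then the atoms $a^+_j$, and then the atoms $\fail_j$. This order
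shows that every reduct of $R$ is acyclic. By Lemma~\ref{lem:acyclic}(b), we only have
to solve $X=T_R(X)$.

We may confine $X$ to the atoms $a_j,a'_j,a^+_j$ with $a_j\in V$, the condition atoms
and the atoms $\fail_j$, since these include all heads. Let $F=X\cap V$, and let $Y$ be
the set of condition atoms in $X$. The equation splits into four parts.
\begin{enumerate}
\item[(i)] At $a_j$ and at $a'_j$ it says, by~\eqref{r:guess}, that $a'_j\in X$ iff
$a_j\notin F$.
\item[(ii)] At $\fail_j$ it has, by~\eqref{r:fail}, the form
$p\leftrightarrow(\neg p\wedge q)$, which holds iff $p$ and $q$ are both false. So it
says that $\fail_j\notin X$ and that, for all $a_j\in V$, $a^+_j\in X$ iff $a_j\in F$.
\item[(iii)] At the condition atoms it says $Y=T_K(F\cup Y)$, that is, $F\cup Y$ is a
fixpoint of $K\cup F$. By~\eqref{eq:H}, this means $Y=H_K(F)$.
\item[(iv)] Given (iii), the atoms $\rho(s)_j$ record $\tau$-truth. So at $a^+_j$ it
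says, by~\eqref{r:support}, that $a^+_j\in X$ iff $a_j\in ST^\tau(F)$.
\end{enumerate}
Parts (i)--(iii) together are equivalent to $X=F\cup G(F)\cup H_K(F)$. For such an
$X$, part (iv) is equivalent to $F=ST^\tau(F)$.
\end{proof}

The correspondence is one-to-one, since $F=X\cap V$. Taking $K=C$ gives the first
corrected form of~\eqref{eq:claim}.

\begin{theorem}\label{th:count}
For every ground collection,
\[
SM(P'_u\cup C)=\{F\cup G(F)\cup H_C(F)\mid F\text{ is a counting model}\}.
\]
\end{theorem}

\begin{proof}
Give the labelled atoms rank $0$, the atoms $g(s)(i)_j$ rank $2d+1$, and $\rho(s)_j$
rank $2d+2$, where $d$ is the nesting height of $s$ ($0$ if $s$ is simple). These ranks
show that $C$ is an evaluator. In the fixpoint~\eqref{eq:H}, each head of $C$ is true
iff the body of its only rule is. For a member SC this is clause~1 of
Definition~\ref{def:count}. For a cardinal SC, by induction on $d$, the indices $i$
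with $g(s)(i)_j$ true form the set in clause~2, and $\rho(s)_j$ tests its size. So $C$
evaluates $\#$, and Theorem~\ref{th:main} applies.
\end{proof}

\begin{example}\label{ex:check}
Return to Example~\ref{ex:picnic}, and put
$F_0=\{go_2,car_2,go_3,\mathit{food}_3\}$ and $F_1=F_0\cup\{go_1\}$. Every social or
counting model is one of these two sets, and only $F_1$ satisfies $F=AT(F)$. None of
the three conditions depends on $go_1$. Definitions~\ref{def:subset}--\ref{def:models}
therefore give the following table.
\begin{center}
\begin{tabular}{ccccc}
\hline
$s$ & $\exists$-true & $\#$-true & social models & counting models\\
\hline
$s_1$ & no & no & none & $F_0$\\
$s_2$ & yes & no & $F_1$ & $F_0$\\
$s_3$ & no & yes & none & $F_1$\\
\hline
\end{tabular}
\end{center}
By Theorem~\ref{th:count}, each row refutes~\eqref{eq:claim}, although no negation
occurs in the collection. The last two rows remain counterexamples if the requirement
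$F=AT(F)$ is dropped. They also refute the two directions of Lemma~1 of~\cite{BC},
which asserts that $C$ computes the $\exists$-truth of outermost SCs.
\end{example}

\section{Social Models and Stable Models}\label{sec:social}

We now keep the printed semantics. First we express its autonomy requirement by
\emph{integrity constraints}. These are headless rules, and adding one to a program
removes exactly the stable models that \emph{violate} it, that is, make its body true.
Let
\[
Z=\{\ \leftarrow L_j,\ \naf a_j\ \mid\ j\in N,\ (a\leftarrow L,S)\in\hat\gp_j\}.
\]

\begin{lemma}\label{lem:auto}
If $F=ST^\exists(F)$, then $F$ is a social model iff it violates no constraint in $Z$.
\end{lemma}

\begin{proof}
By Definition~\ref{def:models}, $F=ST^\exists(F)\subseteq AT(F)$. The constraints
express the reverse inclusion.
\end{proof}

This yields a class of collections for which no correction is needed.

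\begin{corollary}
Statement~\eqref{eq:claim} holds for a ground collection iff its social models and its
counting models coincide. They do coincide if SCs occur only in tolerance rules and
every cardinal SC is simple with $h=n-1$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{th:count} on intersecting each model with
$V$. Under the stated conditions the two readings agree: they treat member SCs alike,
and in both a cardinal SC says that at least $l$ other agents satisfy its content. By
Lemma~\ref{lem:auto}, it remains to see that a set $F=ST^\exists(F)$ violates no
constraint in $Z$. A constraint from a tolerance rule contains both $a_j$ and
$\naf a_j$. Any other rule has $S=\emptyset$, so the truth of $L_j$ gives
$a_j\in ST^\exists(F)=F$.
\end{proof}

For arbitrary collections we need an evaluator of the subset reading. It is obtained
by letting each condition atom record the group in which the condition is tested.

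\begin{definition}
The program $C^\exists$ uses condition atoms $\rho(s,D)_j$ for $D\subseteq N$, where
$\rho(s,N)_j$ is $\rho(s)_j$. For each $j$, each SC $s$ occurring at any depth in
$\gp_j$, and each $D$, it has the following rules. If $\cond(s)=[\gp_k]$ and $k\in D$,
it has
\[
\rho(s,D)_j\leftarrow\cont(s)_k.
\]
If $\cond(s)=[l,h]$, then for each $E\subseteq D\setminus\{j\}$ with $l\le|E|\le h$ it
has
\[
\rho(s,D)_j\leftarrow\textstyle\bigwedge_{i\in E}\cont(s)_i,\
\bigwedge_{t\in\skel(s)}\rho(t,E)_j.
\]
\end{definition}

Each SC of each program contributes at most $3^n$ rules. We can now state the second
corrected form of~\eqref{eq:claim}.

\begin{theorem}\label{th:subset}
For every ground collection,
\[
SM(P'_u\cup C^\exists\cup Z)=
\{F\cup G(F)\cup H_{C^\exists}(F)\mid F\text{ is a social model}\}.
\]
\end{theorem}

\begin{proof}
Ordering the condition atoms by nesting height, above the labelled atoms, shows that
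$C^\exists$ is an evaluator. In the fixpoint~\eqref{eq:H}, $\rho(s,D)_j$ is true iff
the body of one of its rules is. This is the recursion of Definition~\ref{def:subset},
so by induction on height $\rho(s,D)_j$ is true iff $s$ is true for $j$ in $D$. Taking
$D=N$ shows that $C^\exists$ evaluates $\exists$. By Theorem~\ref{th:main}, the stable
models of $P'_u\cup C^\exists$ are the sets $F\cup G(F)\cup H_{C^\exists}(F)$ with
$F=ST^\exists(F)$. The constraints in $Z$ mention only atoms of $V$, and by
Lemma~\ref{lem:auto} they retain exactly those for which $F$ is a social model.
\end{proof}

\section{Complexity of the Translation}\label{sec:complexity}

The original translation takes polynomial time, so one may ask whether a small change
to it could capture the printed semantics. The next result makes this unlikely.

\begin{proposition}
Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time algorithm maps every finite
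ground collection to a ground target program, possibly with integrity constraints,
that has a stable model iff the collection has a social model.
\end{proposition}

\begin{proof}
The existence of a stable model is in NP: guess $X$, check the constraints, and compare
$X$ with the least model of the reduct. So it suffices to show that the existence of a
social model is coNP-hard.

Given sets $U_1,\dots,U_m\subseteq\{e_1,\dots,e_r\}$ with $r\ge1$, and $1\le k\le m$,
it is NP-complete to decide whether at most $k$ of the sets cover all the
elements~\cite{Karp}. Let $n=m+1$. For $i\le m$, let $\gp_i$ consist of a fact $b$ and
the facts $e\in U_i$. Let $\gp_n$ consist of the rule $a\leftarrow\naf s$, where
\[
s=[1,k]\{b,\ [1,1]\{e_1\},\dots,[1,1]\{e_r\}\}.
\]
The only solution of $F=AT(F)$ is $V$, which consists of $a_n$ and all the labelled
facts. It is a social model iff $s$ is not $\exists$-true for $n$. By
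Definition~\ref{def:subset}, this happens iff there is no cover by at most $k$ sets.
\end{proof}

\section{Related Work}

\paragraph{Social programs and joint fixpoints.}
The language, the subset reading, the programs $P'_u$ and $C$, and the form
of~\eqref{eq:claim} are due to Buccafurri and Caminiti~\cite{BC}. Tolerance rules and
the pattern of rules \eqref{r:guess}--\eqref{r:fail} come from Buccafurri and
Gottlob~\cite{BG}. Their correspondence between fixpoints and stable models, quoted as
a lemma in~\cite{BC}, is the case of Theorem~\ref{th:main} with one agent and no SCs.
Li and Gupta~\cite{LG} give a different encoding of the fixpoints of an ordinary
program as stable models. We know of no later proof or correction of the SOLP
translation theorem.

\paragraph{Acyclic and tight programs.}
The method used here is standard in answer set programming. Reading $X=T_R(X)$ atom by
atom amounts to Clark's completion~\cite{Clark}. The uniqueness of the fixpoint of an
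acyclic program appears in Apt and Bezem~\cite{AB}. The agreement of fixpoints and
stable models in the absence of positive recursion is Fages' theorem~\cite{Fages},
extended by Erdem and Lifschitz~\cite{EL}. Treating a program in layers is the idea of
the splitting theorem of Lifschitz and Turner~\cite{LT}, which we do not need to
invoke. What we add is the application to SOLP, the counterexamples, the two
corrections and the lower bound.

\section{Conclusions and Future Work}

The correctness of a translation of this shape reduces to one fixpoint equation, once
an acyclic program evaluates the social conditions. This gives short proofs of two
corrected versions of the theorem of Buccafurri and Caminiti, whose printed version is
false.

Which semantics best expresses the intended language is a separate question. The three
models announced for the wedding example of~\cite{BC} are exactly its counting models,
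while only the third is a social model under the printed definitions. On the other
hand, only the subset reading confines a nested condition to the enclosing group, as
the file-sharing example there requires. A semantics combining these features deserves
study, and Theorem~\ref{th:main} applies to any reading for which an evaluator is
supplied.

\begin{thebibliography}{99}

\bibitem{AB} K.~R. Apt and M.~Bezem. Acyclic programs.
\emph{New Generation Computing} 9 (1991), 335--363.

\bibitem{BC} F.~Buccafurri and G.~Caminiti. Logic programming with social features.
\emph{Theory and Practice of Logic Programming} 8(5--6) (2008). arXiv:0805.3518.
Statements and numbering refer to the arXiv version.

\bibitem{BG} F.~Buccafurri and G.~Gottlob. Multiagent compromises, joint fixpoints, and
stable models. In \emph{Computational Logic: Logic Programming and Beyond, Part I},
LNCS 2407, Springer, 2002, 561--585.

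\bibitem{Clark} K.~L. Clark. Negation as failure. In \emph{Logic and Data Bases},
Plenum Press, 1978, 293--322.

\bibitem{vEK} M.~H. van Emden and R.~A. Kowalski. The semantics of predicate logic as a
programming language. \emph{Journal of the ACM} 23 (1976), 733--742.

\bibitem{EL} E.~Erdem and V.~Lifschitz. Tight logic programs.
\emph{Theory and Practice of Logic Programming} 3 (2003), 499--518.

\bibitem{DLV} W.~Faber, G.~Pfeifer, N.~Leone, T.~Dell'Armi and G.~Ielpa. Design and
implementation of aggregate functions in the DLV system.
\emph{Theory and Practice of Logic Programming} 8(5--6) (2008). arXiv:0802.3137.

\bibitem{Fages} F.~Fages. Consistency of Clark's completion and existence of stable
models. \emph{Journal of Methods of Logic in Computer Science} 1 (1994), 51--60.

\bibitem{GL} M.~Gelfond and V.~Lifschitz. The stable model semantics for logic
programming. In \emph{Proc.\ ICLP/SLP}, MIT Press, 1988, 1070--1080.

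\bibitem{Karp} R.~M. Karp. Reducibility among combinatorial problems. In
\emph{Complexity of Computer Computations}, Plenum Press, 1972, 85--103.

\bibitem{LG} F.~Li and G.~Gupta. Computing supported models via transformation to
stable models. arXiv:2512.05437, 2025.

\bibitem{LT} V.~Lifschitz and H.~Turner. Splitting a logic program. In
\emph{Proc.\ ICLP}, MIT Press, 1994, 23--37.

\end{thebibliography}

\section*{List of Symbols and Abbreviations}

\begin{tabular}{ll}
SOLP, SC & Social Logic Programming, social condition\\
$\hat\gp_j$ & The program $\gp_j$ with its tolerance rules rewritten\\
$V$ & The labelled atoms that occur outside SCs\\
$\exists$, $\#$ & The subset reading and the counting reading\\
$AT$, $ST^\tau$, $T_R$ & The autonomous, social and ordinary consequence operators\\
$SM(R)$ & The stable models of $R$\\
$P'_u$ & The part shared by both translations\\
$C$, $C^\exists$ & The evaluators of $\#$ and of $\exists$\\
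$Z$ & The constraints expressing autonomy\\
$G(F)$, $H_K(F)$ & The auxiliary atoms that accompany $F$ in a stable model
\end{tabular}

\end{document}
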